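# NONPARAMETRIC PRIORS WITH PROJECTIVE POSTERIORS

Claude

*Autonomous unpublished manuscript*

A nonparametric Bayesian model is projective if its likelihood and its posterior can both be computed one finite-dimensional marginal at a time. We ask which priors occur in such models when the sample space and the likelihood may be chosen freely. For priors whose marginals have positive densities, we show that (i) for a random probability measure with diffuse mean, indexed by finite partitions, every projective model has the quadratic Bayes risks of an i.i.d. sample of random size; (ii) finite sizes greater than one occur only for the Dirichlet process; and (iii) on Hilbert space, indexed by finite-dimensional subspaces, an informative dominated projective model exists precisely for Gaussian and Student processes. We assume neither conjugacy nor moments. We also determine the canonical correlation sequences common to all Dirichlet distributions of a given total mass.

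*AMS subject classifications:* Primary 62C10, 62E10; secondary 60G57.

*Keywords and phrases:* Bayesian nonparametrics, projective limits, Dirichlet process, Student process, lumpability.

## 1. Introduction

A prior on an infinite-dimensional space is usually specified by its finite-dimensional marginals. One would like to compute the posterior in the same way, by updating each marginal with the corresponding part of the data. Orbanz [15, Theorem 2.5] shows that this gives the correct posterior whenever the marginal likelihoods and the marginal posteriors are both consistent under projection. His construction of conjugate nonparametric models starts from this hypothesis.

We ask which priors can satisfy the hypothesis, given complete freedom in designing the experiment. For one experiment, i.i.d. sampling from a random measure, the answer is classical: Doksum [3] showed that essentially only the Dirichlet process qualifies. That leaves open whether a Pitman–Yor process, or a prior on densities, has some other experiment adapted to it in the same way. The observations could be measures, trees or arbitrary random structures.

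We show that the choice of experiment hardly helps. For regular priors on measures, every projective model has a well-defined random "sample size", and the prior determines which sizes are possible (Theorem 2.2). Unless the prior is Dirichlet, a dominated projective model is at most as informative as a single draw (Corollary 2.3).

On Hilbert space one might expect the Gaussian process to be the only solution. There is exactly one more family, the Student processes (Theorem 2.5). A matching experiment observes a Brownian motion with unknown drift at a hidden random time.

**Article Structure.** Sec. 2 contains the statements, Sec. 3 gives examples, and Sec. 4 compares with earlier work. The proofs are in App. A.

**Notation.** $\mathbf M(V)$ is the set of probability measures on $V$, and $\overline{\mathbb N}=\{0,1,\dots,\infty\}$. Rising and falling factorials are written $x^{\uparrow n}$ and $x^{\downarrow n}$. A density is *positive* if it is positive almost everywhere.

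## 2. Results

### 2.1. Projective models

Let $\Gamma$ be a countable directed set. The parameter $\Theta$ and the observation $X$ are random elements of Polish spaces $\mathbf T$ and $\mathbf X$. For each $I\in\Gamma$ we are given measurable maps $\theta\mapsto\theta_I$ and $x\mapsto x_I$ into Polish spaces. Their σ-algebras increase with $I$ and generate the Borel sets of $\mathbf T$ and $\mathbf X$. The prior is $Q=\mathrm{Law}(\Theta)$, with marginals $Q_I=\mathrm{Law}(\Theta_I)$.

**Definition 2.1.** The model is *projective* if
$$X_I\perp\!\!\!\perp\Theta\mid\Theta_I\qquad\text{and}\qquad\Theta_I\perp\!\!\!\perp X\mid X_I\qquad\text{for all }I\in\Gamma. \tag{2.1}$$
It is *informative* if $X$ and $\Theta$ are not independent. It is *dominated* if $\mathrm{Law}(\Theta_I\mid X_I)\ll Q_I$ almost surely, for each $I$.

In the terminology of [15], (2.1) says that the marginal likelihoods and the marginal posteriors form conditional promeasures. Domination says that Bayes' formula applies to each marginal model. It need not apply to the limit.

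Let $\Theta'$ be a draw from the posterior, conditionally independent of $\Theta$ given $X$. We call $\mathrm{Law}(\Theta,\Theta')$ the *replica law* of the model. It determines the quadratic Bayes risk of every $f\in L^2(Q)$, since
$$\mathbb E\,\mathrm{Var}[f(\Theta)\mid X]=\tfrac12\,\mathbb E\big(f(\Theta)-f(\Theta')\big)^2. \tag{2.2}$$
In particular, the model is informative if and only if $\Theta$ and $\Theta'$ are dependent.

### 2.2. Random probability measures

We use the projective system of [15, Sec. 3.1]. Let $V$ be Polish, let $\mathcal Q$ be a countable algebra generating its Borel sets, and let $\mathbf T=\mathbf M(V)$. The set $\Gamma$ consists of all finite partitions of $V$ into sets of $\mathcal Q$, and $\Theta_I=(\Theta(A))_{A\in I}$. The space $\mathbf X$ and the maps $x\mapsto x_I$ are arbitrary.

Write $m=\mathbb E\Theta$. Sets of $m$-measure zero are disregarded. We call $Q$ *regular* if $m$ is diffuse and each $Q_I$ has a positive density on its simplex. We call $Q$ a *species sampling prior* if
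$$\Theta\overset{d}{=}\sum_j w_j\delta_{\zeta_j}+\Big(1-\sum_jw_j\Big)m, \tag{2.3}$$
where the $\zeta_j$ are i.i.d. from $m$ and independent of the weights. Define
$$\mathcal N(Q)=\begin{cases}\overline{\mathbb N}&\text{if $Q$ is a Dirichlet process,}\\ \{0,1,\infty\}&\text{if $Q$ is any other species sampling prior,}\\ \{0,\infty\}&\text{otherwise.}\end{cases}$$

Let $\xi_1,\xi_2,\dots$ be i.i.d. draws from $\Theta$, and let $Q^{(n)}$ be the replica law of the observation $(\xi_1,\dots,\xi_n)$. Thus $Q^{(0)}=Q\otimes Q$, and $Q^{(\infty)}$ is concentrated on the diagonal.

**Theorem 2.2.** *Let $Q$ be regular. The replica laws of projective models with prior $Q$ are exactly the mixtures*
$$\sum_{n\in\mathcal N(Q)}\pi_n\,Q^{(n)},$$
*where $\pi$ is a probability distribution on $\mathcal N(Q)$. The replica law determines $\pi$.*

By (2.2), a projective model has the same quadratic Bayes risk as a sample of size $N\sim\pi$, simultaneously for all functionals. The value $N=\infty$ reveals $\Theta$, and is excluded by domination.

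**Corollary 2.3.** *Consider a dominated projective model whose prior $Q$ is regular and is not a Dirichlet process.*

*(i) If $Q$ is not a species sampling prior, $X$ is independent of $\Theta$.*

*(ii) If $Q$ is a species sampling prior, there is a probability kernel $\kappa:V\to\mathbf M(\mathbf X)$ with*
$$\mathbb P[X\in\cdot\mid\Theta]=\int\kappa(\cdot,v)\,\Theta(dv)\quad\text{a.s.}$$

In case (ii), $X$ can therefore be simulated from one draw. The Dirichlet case of Theorem 2.2 rests on the next result. Fix $\alpha>0$, and put
$$\lambda_n(k)=\frac{k^{\downarrow n}}{(\alpha+k)^{\uparrow n}},\qquad\lambda_n(\infty)=1.$$
Call $(\rho_n)_{n\ge0}$ a *canonical correlation sequence* of a Dirichlet distribution $D$ if some Markov operator on $L^2(D)$ multiplies the orthogonal polynomials of total degree $n$ by $\rho_n$, for all $n$.

**Proposition 2.4.** *A sequence is a canonical correlation sequence of every Dirichlet distribution with parameter sum $\alpha$ if and only if*
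$$\rho_n=\sum_{k\in\overline{\mathbb N}}\pi_k\lambda_n(k)\qquad(n\geq0) \tag{2.4}$$
*for a probability distribution $\pi$ on $\overline{\mathbb N}$, which is then unique. For the "only if" part it suffices to consider the marginals of one Dirichlet process with concentration $\alpha$ and diffuse mean.*

The "if" part is due to Griffiths and Spanò [5].

### 2.3. Random elements of Hilbert space

Let $\mathbf T$ be a real Hilbert space with orthonormal basis $e_1,e_2,\dots$. Call a vector *rational* if it is a finite rational combination of the $e_i$. Let $\Gamma$ consist of the subspaces spanned by finitely many rational vectors, and let $\Theta_I$ be the orthogonal projection of $\Theta$ onto $I$. We call $Q$ *regular* if each $Q_I$ has a positive density.

This index set is the linear counterpart of the set of all partitions. It is larger than the set of coordinate subspaces used in [15], for which any prior with independent coordinates, observed with independent noise, is projective.

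A *Student process* with $\nu>0$ degrees of freedom is the law of $\theta_0+G/\sqrt\Lambda$. Here $\theta_0\in\mathbf T$, $G$ is a centered Gaussian element, and $\Lambda$ is an independent gamma variable with shape and rate $\nu/2$.

**Theorem 2.5.** *A regular prior on $\mathbf T$ is the prior of an informative, dominated, projective model if and only if it is a Gaussian process or a Student process.*

No moments or smoothness are assumed, and every $\nu>0$ occurs.

## 3. Applications and examples

### 3.1. Random measures

Pitman–Yor processes with positive discount are regular species sampling priors when their mean is diffuse. So are Dirichlet processes with a nondegenerate hyperprior on the concentration. By Corollary 2.3, no dominated projective model for these priors improves on a single draw.

A regular prior on densities is not of the form (2.3), so it admits no informative dominated projective model. An example is a Pólya tree that generates densities, with $\mathcal Q$ the dyadic algebra. Under i.i.d. sampling it satisfies (2.1) along its own cofinal sequence of partitions. Projectivity therefore depends on all of $\Gamma$, although the limit space does not.

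Theorem 2.2 describes the replica law. The experiment itself can be quite unlike a sample.

**Example 3.1 (A branching urn).** At each node $v$ of depth $k\ge0$ in the infinite binary tree, draw $\xi_v$ from
$$\frac{\alpha m+\sum_{u\text{ ancestor of }v}\delta_{\xi_u}}{\alpha+k}.$$
Let $X=(\xi_v)_v$, and let $X_I$ record the cells of these values. Choose a uniform random ray, unobserved, and let $\Theta$ be the limiting empirical measure along it. Then $\Theta$ is a Dirichlet process.

The cells evolve as an urn of their own, which gives the first condition in (2.1). The second holds because $\Theta_I$ is a function of $X_I$ and the independent ray. The observation contains every atom of $\Theta$. Yet two independent rays share exactly $n\geq1$ nodes with probability $2^{-n}$, so $\pi_n=2^{-n}$.

**Example 3.2 (Regularity is needed).** Let $\Theta=\sum_{j\ge1}2\cdot3^{-j}\delta_{\zeta_j}$ and $X=\zeta_1$, with $X_I$ the cell of $\zeta_1$. The ternary digits of $\Theta_I$ determine $X_I$, and the model is projective and dominated. Since $X$ is a nonconstant function of $\Theta$, it cannot be simulated from one draw.

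### 3.2. Student processes

Let $\Theta=G/\sqrt\Lambda$ be a Student process, and put $p=\nu/2$. Fix $b>0$. Let $G_1$ be a copy of $G$, and let $T>0$ have density proportional to $t^{-p-1}e^{-pt-b/t}$, with $G,G_1,\Lambda,T$ independent. Observe
$$X=T\,\Theta+\sqrt T\,G_1. \tag{3.1}$$

**Proposition 3.3.** *The posterior given $X=x$ is the law of $T'x+\sqrt{T'}\,G$, where $T'>0$ is independent of $G$ and has density proportional to $t^{-p-1}e^{-bt-p/t}$.*

The law of $T'$ does not depend on $x$. Both the likelihood and the posterior therefore commute with every linear map.

## 4. Related work

### 4.1. Characterizations of the Dirichlet process

Doksum [3] characterized the Dirichlet process, up to degenerate cases, by the requirement that the posterior of $\Theta(A)$ depend on an i.i.d. sample only through the number of points in $A$. Other characterizations use neutrality [4], linear predictive distributions [12], or conjugacy among normalized completely random measures [7]. These results fix the sampling scheme or impose independence properties on the prior. Theorem 2.2 ranges over all experiments, at the price of a regularity assumption that cannot simply be dropped (Example 3.2).

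### 4.2. Canonical correlations and lumpability

Our proofs study the Gibbs sampler $\Theta\to X\to\Theta'$. Diaconis, Khare and Saloff-Coste [2] diagonalize it by orthogonal polynomials for the classical conjugate pairs. Griffiths and Spanò [5], and Spanò and Lijoi [18], classify or construct couplings with given Dirichlet or gamma marginals and polynomial eigenfunctions. Here the marginal law and the polynomial structure are both conclusions.

Griffiths and Spanò ask which sequences are canonical correlations without constraints on the Dirichlet parameters. They show that (2.4) is sufficient and give further conditions for a converse [5, Secs. 8–9]. Proposition 2.4 is an unconditional converse.

Reversible lumpable chains on binary sequences, with binomial and beta-binomial stationary laws, appear in [19]. A categorical treatment of coherent posteriors is given in [21].

### 4.3. Regression and Student laws

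Several ideas in the proofs have classical sources. Characterization by quadratic regression goes back to Laha and Lukacs [10]. The first half of Lemma A.2 is close to the characterizations of symmetric random measures in [8, Chapter 2]. That linear regression forces elliptical symmetry is known [6]. Sending the conditioning variable to infinity is a device of Tyan and Thomas [20], and the bound (A.5) is a standard estimate for random projections [14].

The independence behind Proposition 3.3 is the Matsumoto–Yor property [11, 13]. Similar consistency properties hold for Dawid's matrix-variate $t$ laws [1]. Student processes are used as regression priors in [17]. The contribution of Theorem 2.5 is that no further priors occur.

## APPENDIX A: PROOFS

We begin with four lemmas, which are proved in A.6–A.9.

Let $L_I\subset L^2(Q)$ be the space of functions of $\Theta_I$, and let $E_I$ be the orthogonal projection onto it. Call a self-adjoint Markov operator $K$ on $L^2(Q)$ *lumpable* if $KL_I\subset L_I$ for all $I$. Such an operator commutes with every $E_I$. By (2.1), the operator
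$$Kf=\mathbb E[f(\Theta')\mid\Theta]=\mathbb E\big[\mathbb E[f(\Theta)\mid X]\mid\Theta\big]$$
of a projective model is lumpable.

Let $\mathcal P_n(I)$ be the space of polynomials in $\Theta_I$ of degree at most $n$. When these are square integrable, let $\mathcal H_n(I)=\mathcal P_n(I)\ominus\mathcal P_{n-1}(I)$. For random probability measures, $L_I=\bigoplus_n\mathcal H_n(I)$.

**Lemma A.1.** *Let $Q$ be a regular prior on $\mathbf M(V)$ and let $K$ be lumpable. There are numbers $1=\rho_0\ge\rho_1\ge\dots\ge0$ such that $K=\rho_n$ on $\mathcal H_n(I)$ for all $n$ and $I$. Moreover,*
$$\rho_{n+1}-\rho_{n+2}\le2(\rho_n-\rho_{n+1})\qquad(n\ge1). \tag{A.1}$$

**Lemma A.2.** *For a regular prior $Q$ on $\mathbf M(V)$, consider the condition*
$$E_I\mathcal P_n(J)\subset\mathcal P_n(I)\quad\text{whenever $J$ refines $I$.} \tag{$\mathrm R_n$}$$
*If $(\mathrm R_1)$ holds, $Q$ is a species sampling prior. If $(\mathrm R_2)$ holds as well, $Q$ is a Dirichlet process.*

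**Lemma A.3.** *Let $(Y,S)$ and $(Y',S')$ be random elements of $\mathbb R^d\times\mathbb R$, the first with a positive density. Suppose that*
$$Y'+cS'\perp\!\!\!\perp(Y,S)\mid Y+cS\qquad\text{for all }c\in\mathbb Q^d.$$
*Then there is a random pair $(R,Z)$ in $\mathbb R\times\mathbb R^d$ such that $\mathrm{Law}(Y'\mid Y=y)=\mathrm{Law}(Ry+Z)$ for almost all $y$.*

**Lemma A.4.** *Let $(\Theta,\Theta')$ be an exchangeable, dependent, jointly absolutely continuous pair of vectors in $\mathbb R^3$, whose operator is lumpable for all rational subspaces. If $\Theta$ has a positive density and $\mathbb E|\Theta|^4<\infty$, then $\Theta$ is Gaussian or Student.*

We also use the second moments of (2.3). With $\beta=\mathbb E\sum_jw_j^2$,
$$\mathbb E[\Theta(A)\Theta(B)]=(1-\beta)\,m(A)m(B)+\beta\,m(A\cap B). \tag{A.2}$$
Regularity implies $0<\beta<1$.

### A.1. Proof of Theorem 2.2

*Every mixture occurs.* Let $N\sim\pi$ be independent of $\Theta$ and the draws. Put $X=(N,(\xi_j)_{j\le N})$, and let $X_I$ record $N$ and the cells of these draws. The replica law is $\sum\pi_nQ^{(n)}$, and the first condition in (2.1) is clear.

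The second can be checked given $N=n$. It is trivial for $n=0$, and holds for $n=\infty$ because $X_I$ determines $\Theta_I$. For a Dirichlet process it follows from the usual posterior formula. Finally, let $n=1$ and let $\Theta$ be as in (2.3). Given the weights, the cells of all $\zeta_j$, and the cell $A$ of $\xi_1$, the law of $\xi_1$ is $m(\cdot\mid A)$. These data determine $\Theta_I$, so $\xi_1\perp\!\!\!\perp\Theta_I\mid X_I$.

*No other law occurs.* Let $K$ be the operator of a projective model, with eigenvalues $\rho_n$ as in Lemma A.1. Let $K_n$ be the operator of $Q^{(n)}$. Since $\bigcup_IL_I$ is dense, a lumpable operator is determined by its sequence $(\rho_n)$.

Suppose $\rho_n>\rho_{n+1}$. For $j\le n<k$, the spaces $\mathcal H_j(J)$ and $\mathcal H_k(I)$ belong to different eigenvalues and are orthogonal. Hence
$$\rho_n>\rho_{n+1}\quad\Longrightarrow\quad(\mathrm R_n). \tag{A.3}$$

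(1) Suppose $Q$ is not a species sampling prior. By (A.3) and Lemma A.2, $\rho_1=\rho_2$. By (A.1), $\rho_n=\rho_1$ for all $n\geq1$. Thus $K=(1-\rho_1)K_0+\rho_1K_\infty$.

(2) Suppose $Q$ is a species sampling prior but not a Dirichlet process. If $\rho_2>\rho_3$, then $\rho_1>\rho_2$ by (A.1), which contradicts (A.3) and Lemma A.2. So $\rho_n=\rho_2$ for all $n\ge2$.

On $L_I$, the operator $K_1$ has kernel $\sum_{A\in I}\theta(A)\theta'(A)/m(A)$ with respect to $Q_I$. It vanishes on $\mathcal H_n(I)$ for $n\ge2$, and equals $\beta$ on $\mathcal H_1(I)$ by (A.2). Therefore $K=\pi_0K_0+\pi_1K_1+\pi_\infty K_\infty$, where
$$\pi_\infty=\rho_2\geq 0,\qquad\pi_1=(\rho_1-\rho_2)/\beta\geq 0,\qquad\pi_0=1-\pi_1-\pi_\infty.$$
Take $I$ with two cells. Off the diagonal, $(\Theta_I,\Theta'_I)$ has density $\pi_0+\pi_1\sum_A\theta(A)\theta'(A)/m(A)$ with respect to $Q_I\otimes Q_I$. Letting $\theta$ and $\theta'$ approach different vertices gives $\pi_0\ge0$.

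In cases (1) and (2), the eigenvalues determine the weights.

(3) If $Q$ is a Dirichlet process, $K_k$ has eigenvalues $\lambda_n(k)$; see A.3. Proposition 2.4 gives existence and uniqueness of $\pi$. ∎

### A.2. Proof of Corollary 2.3

Domination makes $(\Theta_I,\Theta_I')$ absolutely continuous, so $\pi_\infty=0$. This proves (i).

In case (ii), every $h\in\mathcal H_n(I)$ with $n\ge2$ satisfies $\|\mathbb E[h\mid X]\|^2=\langle h,Kh\rangle=0$. Let $C\subset\mathbf X$ be a measurable set depending only on $x_I$. Then $\mathbb P[X\in C\mid\Theta]$ lies in $L_I$ and is orthogonal to all such $h$. It therefore equals $\int\kappa_C\,d\Theta$ for a function $\kappa_C$ that is constant on the cells of $I$. Regularity gives $\kappa_C\ge0$.

Define a finite signed measure on $V\times\mathbf X$ by
$$\gamma(B\times C)=\beta^{-1}\big(\mathbb E[\Theta(B)1_C(X)]-(1-\beta)\,m(B)\,\mathbb P[X\in C]\big).$$
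For $C$ as above, (A.2) gives $\gamma(B\times C)=\int_B\kappa_C\,dm\ge0$. These rectangles form a generating semi-algebra, so $\gamma$ is a probability measure with first marginal $m$.

Disintegrate $\gamma$ as $m(dv)\kappa(dx,v)$. Then $\kappa(C,\cdot)=\kappa_C$ holds $m$-a.e., and hence $\Theta$-a.e. almost surely. A monotone class argument completes the proof. ∎

### A.3. Proof of Proposition 2.4

For the Dirichlet distribution with parameters $\alpha_i$, the operator $K_k$ has kernel
$$D_k(\theta,\theta')=\sum_{|l|=k}\binom{k}{l}\frac{\alpha^{\uparrow k}}{\prod_i\alpha_i^{\uparrow l_i}}\prod_i(\theta_i\theta_i')^{l_i}.$$
Its eigenvalue in degree $n$ is $\lambda_n(k)$ [5, Eqs. (2.3), (2.7)]. Mixing these operators and the identity proves sufficiency.

*Necessity.* Let $K$ be a Markov operator with eigenvalues $\rho_n$, and fix $M\in\mathbb N$. The matrix $(\lambda_n(k))_{0\le n,k\le M}$ is triangular and invertible. So there are real numbers $\pi^M_k$, depending only on $\rho$ and $\alpha$, such that
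$$\rho_n\lambda_n(M)=\sum_{k\le M}\pi_k^M\lambda_n(k) \tag{A.4}$$
for $n\le M$. For $n>M$ both sides vanish. Thus $KK_M=\sum_k\pi^M_kK_k$, and the polynomial $\sum_k\pi_k^MD_k$ is nonnegative on the product of the closed simplices.

Fix $r\le M$. Use $r+2$ cells and, for small $t>0$, evaluate at
$$\theta=(t,\dots,t,\,1-rt,\,0),\qquad\theta'=(t,\dots,t,\,0,\,1-rt).$$
Only terms with $l_{r+1}=l_{r+2}=0$ remain. Multiply by $\alpha_1\cdots\alpha_r$ and let $\alpha_1,\dots,\alpha_r\to0$, as is possible when the mean is diffuse. Only terms with $l_1,\dots,l_r\ge1$ survive. We obtain
$$\sum_{k=r}^Mc_{k,r}\,\pi_k^M\,t^{2k}\ge0,\qquad\text{with }c_{r,r}>0.$$
Letting $t\to0$ gives $\pi_r^M\ge0$.

By (A.4) with $n=0$, $\pi^M$ is a probability distribution. Each $\lambda_n$ is continuous on the compact space $\overline{\mathbb N}$, and $\lambda_n(M)\to1$. Any weak limit point of $(\pi^M)$ therefore satisfies (2.4).

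*Uniqueness.* By partial fractions, $\lambda_0,\dots,\lambda_n$ span the same space of functions of $k$ as $1$ and $(\alpha+k+j)^{-1}$, $0\le j<n$. Hence $\rho$ determines
$$\sum_{k<\infty}\frac{\pi_k}{\alpha+k+j}=\int_0^1u^j\sum_{k<\infty}\pi_ku^{\alpha+k-1}\,du\qquad(j\geq0).$$
These moments determine the series, and so determine $\pi$. ∎

### A.4. Proof of Theorem 2.5

*Sufficiency.* We may center the prior. Take $\mathbf X=\mathbf T$, with $X_I$ the projection onto $I$. If $\Theta=G$ is Gaussian, let $X=\Theta+G_1$ with $G_1$ an independent copy. The posterior is the law of $x/2+G/\sqrt2$. For a Student process, use (3.1) and Proposition 3.3. Both models are projective and informative. Their marginal posteriors are mixtures of nondegenerate Gaussians, so they are dominated.

*Necessity.* We obtain the moments required by Lemma A.4 by conditioning on a generic three-dimensional slice.

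(1) *An affine kernel.* Let $Y$ and $Y'$ consist of the first $d$ coordinates of $\Theta$ and $\Theta'$, where $d\ge7$ is large enough that they are dependent. Let $q$ be the density of $Y$. By domination, $(Y,Y')$ is absolutely continuous.

Apply Lemma A.3, with $S$ the next coordinate. It gives $\mathrm{Law}(Y'\mid Y=y)=\mathrm{Law}(Ry+Z)$, and dependence implies $\mathbb P[R\ne0]>0$. Consequently, for every real linear map $F$,
$$FY'\perp\!\!\!\perp Y\mid FY\qquad\text{and, by exchangeability,}\qquad FY\perp\!\!\!\perp Y'\mid FY'.$$

(2) *Generic slices have fourth moments.* Write $Y=(Y_1,W)\in\mathbb R^k\times\mathbb R^3$, with $k=d-3\ge4$. For a $k\times3$ matrix $C$, put $U=Y_1-CW$. If $C$ has independent standard Gaussian entries, then $Cw\sim N(0,|w|^2\,\mathrm{Id})$. For fixed $(y_1,w)$ and $r>0$, it follows that
$$\mathbb P\big[|y_1-Cw|\le r\big]\le\min\{1,\;c_kr^k|w|^{-k}\}. \tag{A.5}$$
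The product of this bound with $|w|^4$ is bounded. By Fubini's theorem, for almost all $C$ we have $\mathbb E[|W|^4;|U|\le r]<\infty$ for every $r$. Hence $\mathbb E[|W|^4\mid U=x]<\infty$ for almost all $x$.

(3) *Each slice carries a projective model.* Fix such a $C$, and put $U'=Y_1'-CW'$. For a rational subspace $L\subset\mathbb R^3$, step (1) gives
$$(U',W'_L)\perp\!\!\!\perp W\mid(U,W_L)\qquad\text{and}\qquad W_L\perp\!\!\!\perp Y'\mid(U,U',W_L').$$
Condition on $U=x$. For almost all $x$, we obtain a projective model with parameter $W$, observation $Y'$, and marginal observations $(U',W'_L)$. It is jointly absolute continuous, so its replica law is absolutely continuous too. Its prior has a positive density proportional to $q(x+Cw,w)$.

The model is informative. Indeed, its likelihood is $\mathrm{Law}(R(x+Cw,w)+Z)$, and this family is not tight as $|w|\to\infty$. By Lemma A.4, for almost all $(x,C)$, the function $w\mapsto q(x+Cw,w)$ is a.e. proportional to a Gaussian or Student density.

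(4) *Gluing the slices.* Let $z_0,\dots,z_3$ be independent standard Gaussian points of $\mathbb R^d$. Almost surely $z_i=(x+Cw_i,w_i)$ for a unique $(x,C)$, and $(x,C,w_0,\dots,w_3)$ is absolutely continuous.

By step (3) and Fubini's theorem, on each of the lines $z_0z_1$ and $z_2z_3$ the function $q$ agrees a.e. with $P^{-\gamma}$ or $e^{-P}$, for some polynomial $P$ of degree two. In the second case set $\gamma=\infty$. The exponent $\gamma$ is determined by the decay of $q$ along the line. It is the same for both lines, since they lie in one slice. The two lines are independent, so $\gamma$ is almost surely constant.

Thus $q^{-1/\gamma}$, or $-\log q$ if $\gamma=\infty$, is quadratic on almost every line. Choose a basis such that this holds on almost all lines parallel to each axis. Interpolation in one coordinate at a time shows that the function is a.e. a polynomial. Its degree is that of its restriction to a generic line, which is two. Since $q$ is positive and integrable, it is a Gaussian or Student density.

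This holds for all large $d$, and marginalization preserves the degrees of freedom. The coordinate sequence of $\Theta$ therefore has the law of $\theta_0+G/\sqrt\Lambda$ on $\mathbb R^{\mathbb N}$, with $\Lambda=1$ in the Gaussian case. Both $\theta_0\pm G/\sqrt\Lambda$ lie in $\ell_2$ almost surely, and hence so do $\theta_0$ and $G$. ∎

### A.5. Proof of Proposition 3.3

Put $T'=1/(\Lambda+T)$ and $\Lambda'=1/T-T'$. The inverse transformation is
$$t=\frac1{t'+\lambda'},\qquad\lambda=\frac{\lambda'}{t'(t'+\lambda')},$$
with Jacobian $(t')^{-2}(t'+\lambda')^{-2}$. The joint density of $(T',\Lambda')$ is therefore proportional to
$$(t')^{-p-1}e^{-bt'-p/t'}\cdot(\lambda')^{p-1}e^{-b\lambda'}.$$

Let $\Sigma$ be the covariance of $G$. Given $(\Lambda,T)$, the pair $(\Theta,X)$ is Gaussian and $X$ has covariance $\Sigma/\Lambda'$. Under the same conditioning, $\Theta-T'X$ is independent of $X$, with covariance $T'\Sigma$. Hence
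$$\sqrt{\Lambda'}\,X,\qquad(\Theta-T'X)/\sqrt{T'},\qquad T',\qquad\Lambda'$$
are independent, and the first two are copies of $G$. The second and third are thus jointly independent of $X$. ∎

### A.6. Proof of Lemma A.1

Call $(A_1,\dots,A_r)$ a *frame* if the sets are disjoint, belong to $\mathcal Q$, and satisfy $m(A_i)>0$ and $\sum m(A_i)<1$. Their masses $\Theta(A_i)$ have a positive joint density on $\{a_i>0,\ \sum a_i<1\}$. We use the following observation.

(∗) *A function of $r$-frames that is unchanged when any one set is shrunk is constant.*

Indeed, since $m$ is diffuse, two frames can be shrunk until their $2r$ sets form a frame. One then passes from $A_i$ to $A_i'$ through $A_i\cup A_i'$, for each $i$ in turn.

(1) *A functional equation.* Fix $n\geq1$, a frame, and exponents $n_i\ge1$ with sum $n$. Write $K\prod_i\Theta(A_i)^{n_i}=g(\Theta(A_1),\dots,\Theta(A_r))$, with $g$ bounded and measurable. Split $A_1$ into non-null sets $B$ and $B'$. The binomial theorem gives, almost everywhere,
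$$g(b+b',a)=g_B(b,a)+g_{B'}(b',a)+\sum_{0<j<n_1}\binom{n_1}{j}g_j(b,b',a). \tag{A.6}$$
Here $a=(a_2,\dots,a_r)$, and each $g_j$ is the image of a monomial of degree $n$ involving $r+1$ sets. Derivatives below are taken in the sense of distributions. The operator $\partial_b\partial_{b'}$ annihilates the first two terms on the right.

(2) *The case $r=n$.* The sum in (A.6) is empty, so $\partial_1^2g=0$. The same holds for each variable. Hence $g$ is a polynomial that is affine in each variable. By (A.6), its coefficient of $a_1\cdots a_n$ is unchanged when a set is shrunk. By (∗), this coefficient is a constant $\rho_n$.

(3) *The case $r<n$.* Replace $K$ by $K-\rho_n$ in (A.6). We show by downward induction on $r$ that $g$ is then a polynomial of degree less than $n$. Step (2) starts the induction.

If the claim holds for the $g_j$, then every derivative of order $n$ containing $\partial_b\partial_{b'}$ annihilates the right side of (A.6). So every derivative of order $n$ containing $\partial_1^2$ annihilates $g$, and likewise for the other variables. Since $r<n$, every derivative of order $n$ repeats a variable. This proves the claim.

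The cells of $I$, with one omitted, form a frame. Hence $(K-\rho_n)\mathcal P_n(I)\subset\mathcal P_{n-1}(I)$. By self-adjointness $K$ also preserves $\mathcal H_n(I)$, so $K=\rho_n$ on that space.

(4) *The inequalities.* The polynomial $g$ of step (2) satisfies $0\le g\le1$. Since $\prod_i\Theta(A_i)\le\Theta(A_j)$, it also satisfies
$$g(a)\le\rho_1a_j+(1-\rho_1)m(A_j)\qquad\text{for each }j.$$
Let $\max_j m(A_j)\to0$. Every limit point of $g$ has degree at most $n$ and vanishes on all faces $a_j=0$. Thus $g\to\rho_na_1\cdots a_n$ uniformly on the closed simplex.

For a frame $(A_1,\dots,A_k)$, let $d_n(\Theta)$ be the conditional probability that $\xi_1,\dots,\xi_n$ fall into $n$ different sets of the frame. Then
$$0\le d_{n+1}\le d_n\le1,\qquad d_{n+1}-d_{n+2}\le2(d_n-d_{n+1})\quad(n\geq 1).$$
To see the last inequality, suppose the first $n+1$ draws have this property and adding $\xi_{n+2}$ destroys it. Then adding $\xi_{n+2}$ also destroys it for $(\xi_1,\dots,\xi_n)$ or for $(\xi_2,\dots,\xi_{n+1})$.

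Apply $K$ and evaluate the resulting polynomials at $a_i=1/k$. As the sets shrink, $Kd_n$ tends to $\rho_nk^{\downarrow n}/k^n$. Letting $k\to\infty$ gives the stated inequalities. ∎

### A.7. Proof of Lemma A.2

Let $A\in I$, and let $B\subset A$ belong to $\mathcal Q$. Under $(\mathrm R_1)$, $E_I\Theta(B)$ is affine and lies between $0$ and $\Theta(A)$. It vanishes on the face $\theta(A)=0$, and so
$$E_I\Theta(B)=\frac{m(B)}{m(A)}\,\Theta(A). \tag{A.7}$$
Similarly, a quadratic polynomial lying between $0$ and $\theta(A)^2$ is a multiple of $\theta(A)^2$. Under $(\mathrm R_2)$, therefore,
$$E_I[\Theta(B)\Theta(A\setminus B)]=c(A,B)\,\Theta(A)^2,\qquad c(A,B)=\frac{\mathbb E[\Theta(B)\Theta(A\setminus B)]}{\mathbb E[\Theta(A)^2]}. \tag{A.8}$$

*Species sampling.* Let $\sigma$ be a partition of $\{1,\dots,n\}$ with $r$ blocks. For $C\subset V^r$, let $\mu_\sigma(C)$ be the probability that the ties among $\xi_1,\dots,\xi_n$ are given by $\sigma$ and that the vector of block values lies in $C$. We show by downward induction on $r$ that $\mu_\sigma$ is a multiple of $m^{\otimes r}$.

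Fix an $r$-frame. Let $F$ be the event that, for each $l$, the draws in block $l$ lie in $A_l$. Given $B\subset A_1$, let $F_B$ additionally require one fixed draw of the first block to lie in $B$. By (A.7),
$$\mathbb P(F_B)=\frac{m(B)}{m(A_1)}\,\mathbb P(F).$$
On $F$, the pattern of ties refines $\sigma$. By induction, the contribution of each strictly finer pattern satisfies the same identity. Hence so does the contribution of $\sigma$.

It follows that $\mu_\sigma(\prod_l A_l)/\prod_l m(A_l)$ is unchanged when a set is shrunk. By (∗), it is constant. Rectangles with disjoint sides in $\mathcal Q$ determine finite measures on the part of $V^r$ with distinct coordinates, and both $\mu_\sigma$ and $m^{\otimes r}$ are concentrated there. This completes the induction.

Thus $(\xi_j)$ arises by labeling the blocks of an exchangeable partition with independent draws from $m$. By Kingman's theorem [9, 16], every exchangeable partition is a mixture of paintbox partitions. So $(\xi_j)$ has the law of a sample from a measure of the form (2.3), and this law determines $Q$.

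*Dirichlet.* Let $\tilde\Theta$ be the Dirichlet process with mean $m$ and concentration $(1-\beta)/\beta$. By (A.2), it has the same second moments as $\Theta$. It satisfies (A.8) with the same constants, because $\tilde\Theta(B)/\tilde\Theta(A)$ is independent of $\tilde\Theta_I$.

Fix $n$, and consider the moments $\mathbb E\prod_{l\le r}\Theta(A_l)^{n_l}$ of total degree $n$ over disjoint non-null sets. For $r=n$, such a moment is a constant multiple of $\prod_l m(A_l)$. It therefore equals a fixed number $\gamma_n$ times the corresponding moment of $\tilde\Theta$.

For $r<n$, assume $n_1\ge2$. Split $A_1$ into non-null sets $B$ and $B'$, and put $h=\prod_{l>1}\Theta(A_l)^{n_l}$. By (A.8),
$$c(A_1,B)\,\mathbb E[\Theta(A_1)^{n_1}h]=\mathbb E\big[\Theta(B)\Theta(B')(\Theta(B)+\Theta(B'))^{n_1-2}h\big].$$
Here $c(A_1,B)>0$, and the right side expands into moments over $r+1$ sets. By downward induction, all moments of degree $n$ have the same ratio $\gamma_n$ to those of $\tilde\Theta$. Taking $r=1$ and $A_1=V$ gives $\gamma_n=1$. Hence $\Theta\overset d=\tilde\Theta$. ∎

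### A.8. Proof of Lemma A.3

Let $q_c$ be the density of $Y+cS$, and let $k_c(y)$ be the law of $Y'+cS'$ given $Y+cS=y$. As $c\to0$, we have $q_c\to q_0$ in $L^1$, because shears act continuously on $L^1(\mathbb R^{d+1})$. For bounded continuous $f$ and $h$,
$$\int(k_cf)\,h\,q_c=\mathbb E[f(Y'+cS')\,h(Y+cS)]\longrightarrow\int(k_0f)\,h\,q_0.$$
The functions $hq_0$ are dense in $L^1$. Therefore
$$k_cf\to k_0f\quad\text{in the weak* topology of }L^\infty. \tag{A.9}$$

Let $k(y,s)$ be the law of $(Y',S')$ given $(Y,S)=(y,s)$. By hypothesis and Fubini's theorem, there are $s_n\to\infty$ with the following property. For almost all $y$ and all rational $c$, the image of $k(y,s_n)$ under $(y',s')\mapsto y'+cs'$ is $k_c(y+cs_n)$.

Fix a probability density $g$ on $\mathbb R^d$, and let $(Z_n,s_nR_n)$ have law $\int g(y)k(y,s_n)\,dy$. Given $x\in\mathbb R^d$, choose rational $c_n$ with $x_n:=c_ns_n\to x$. Then $c_n\to0$, and $g(\cdot-x_n)\to g(\cdot-x)$ in $L^1$. By (A.9),
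$$\mathrm{Law}(R_nx_n+Z_n)=\int g(y-x_n)k_{c_n}(y)\,dy\longrightarrow\int g(y-x)k_0(y)\,dy=:k^g(x).$$
Two distinct values of $x$ show that $(R_n,Z_n)$ is tight. Any limit point $(R^g,Z^g)$ satisfies $\mathrm{Law}(R^gx+Z^g)=k^g(x)$ for all $x$.

Now let $g$ be uniform on a ball shrinking to the origin. By Lebesgue's differentiation theorem, $k^g(x)\to k_0(x)$ weakly for almost all $x$. Two such points show that $(R^g,Z^g)$ is tight, and any limit point has the required property. ∎

### A.9. Proof of Lemma A.4

Write $\Theta(v)=\langle v,\Theta\rangle$. There is a rational $v_0$ such that $\Theta(v_0)$ and $\Theta'(v_0)$ are dependent. Otherwise $Ke^{i\Theta(v)}$ would be constant for all rational $v$, and $\Theta$ and $\Theta'$ would be independent.

Fix a rational plane $I$ containing $v_0$. By Lemma A.3, $Kf(y)=\mathbb Ef(Ry+Z)$ on $L_I$, with $\mathbb P[R\ne0]>0$. Since $\mathbb E|Ry+Z|^4<\infty$ for almost all $y$, both $R$ and $Z$ have fourth moments. Put $\rho=\mathbb ER^2>0$. Then $K$ preserves $\mathcal P_1(I)$, and $K-\rho$ maps $\mathcal P_2(I)$ into $\mathcal P_1(I)$. By self-adjointness, $K=\rho$ on $\mathcal H_2(I)$. The same holds for each rational line in $I$.

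Fix a nonzero rational $v\in I$, and put $Y=\Theta(v)$ and $Z_v=\langle v,Z\rangle$. Let $h(Y)\in L^2$ be real with $Kh=\rho h$, and set $\chi(\tau)=\mathbb E[h(Y)e^{i\tau Y}]$. Self-adjointness gives
$$\rho\,\chi(\tau)=\mathbb E\big[e^{i\tau Z_v}\chi(R\tau)\big]. \tag{A.10}$$

(1) *With positive probability, $|R|\notin\{0,1\}$.* Suppose not, so that $\rho=\mathbb P[R\ne0]$. Take $h$ to be the orthogonal polynomial of degree two in $Y$. Then $\chi(0)=\chi'(0)=0\ne\chi''(0)$, so $\chi(\tau)\ne0$ for small $\tau\neq0$. Also $|\chi(-\tau)|=|\chi(\tau)|$.

Equality in the triangle inequality in (A.10) now forces
$$e^{i\tau Z_v}=\chi(\tau)/\chi(R\tau)\quad\text{a.s. on }\{R\neq0\},$$
for all small rational $\tau\ne0$. So $Z_v$ is a function of $R$ on this event. The pair $(\Theta(v),\Theta'(v))$ then charges a line, contrary to absolute continuity.

(2) *Every such eigenfunction $h$ is a polynomial of degree at most two.* These polynomials form a reducing subspace for $K$. We may therefore assume that $h$ is orthogonal to them, and must show that $h=0$.

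Since $\mathbb E[|h|Y^2]<\infty$, the function $\chi$ is $C^2$, and $\chi(\tau)=o(\tau^2)$ at zero. Hence $\psi(\tau)=|\chi(\tau)|/\tau^2$, with $\psi(0)=0$, is continuous and vanishes at infinity. By (A.10),
$$\mathbb E[R^2]\,\psi(\tau)\le\mathbb E[R^2\psi(R\tau)].$$
If $\psi\ne0$, its maximizers form a compact set not containing zero. If $\tau$ is a maximizer, so is $R\tau$, almost surely on $\{R\ne0\}$. Applying this to maximizers of largest and smallest modulus gives $|R|\in\{0,1\}$ a.s., which contradicts step (1). So $\chi=0$ and $h=0$.

(3) *Regression.* Let $W$ be a second linear coordinate on $I$. Put $r(y)=\mathbb E[W\mid Y=y]$ and $s(y)=\mathbb E[W^2\mid Y=y]$. The variables $W^2$ and $WY$ differ from elements of $\mathcal H_2(I)$ by affine functions of $(Y,W)$. Conditioning on $Y$ commutes with $K$. By step (2), there are constants $c_1,c_2$ such that
$$s(y)-c_1r(y)\qquad\text{and}\qquad(y-c_2)\,r(y)$$
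are a.e. polynomials of degree at most two. Since $r^2\le s$, the first statement makes $r$ locally bounded. The second then makes $r$ affine. Hence $s$ has degree at most two.

(4) *The law on $I$.* Standardize $\Theta_I$ to have mean zero and identity covariance. For a unit vector $e$, let $Y$ and $W$ be the coordinates along $e$ and $e^\perp$. For a dense set of $e$, step (3) gives $\mathbb E[W\mid Y]=0$, and thus $\mathbb E[We^{i\tau Y}]=0$. By continuity, the angular derivative of the characteristic function vanishes everywhere. The standardized law is therefore rotation invariant.

In particular, $s(y)=a+by^2$ with $a,b\ge0$ not both zero. For $f\in C_c^\infty$, differentiating $\mathbb E[Wf(Y)]$ along rotations gives $\mathbb E[W^2f'(Y)]=\mathbb E[Yf(Y)]$. The density $q$ of $Y$ thus satisfies
$$\big((a+by^2)\,q\big)'=-y\,q$$
in the sense of distributions. If $a=0$, then $q$ is a pure power on $(0,\infty)$ and is not integrable. So $a>0$, and
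$$q(y)\propto e^{-y^2/(2a)}\quad\text{if }b=0,\qquad q(y)\propto(a+by^2)^{-1-1/(2b)}\quad\text{if }b>0.$$

Every nonzero rational $u\in\mathbb R^3$ lies in a rational plane containing $v_0$. After standardization, $\Theta(u)$ therefore has the same Gaussian or Student law as $\Theta(v_0)$. This extends to all $u\neq0$ by continuity, and the Cramér–Wold theorem completes the proof. ∎
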